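\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title{Minimax Rates for Optimal Transport under Density-Ratio Shift:\\ The Exponent Improves Exactly for Metric Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a density ratio restriction lessen the curse of dimensionality in optimal transport? We consider two laws on $[0,1]^d$ linked by an exponential density ratio model (DRM) with an arbitrary baseline. For the ground cost $|x-y|^p$, we determine the minimax rate for the transport cost up to logarithmic factors, for every $p>0$ and all sample sizes. With $d\ge3$ and comparable samples, the restriction improves the exponent if and only if $p\le1$. The exponent, capped at $1/2$, rises from $p/d$ to $\min\{(1+p)/(d-1),2/d\}$ for $p<1$, and from $1/d$ to $2/(d-1)$ for $p=1$. For $p>1$ it does not improve even if the ratio is known. The pooled empirical-likelihood estimator attains all these rates. Without any regularization, it is semiparametrically efficient for $W_1$ up to dimension four when the potential is unique. We also find the minimax exponents when the ratio is only H\"older smooth. For the quadratic entropic cost, we reduce the unrestricted problem to the DRM, which gives the rate at every regularization level in $[0,1]$.
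\end{abstract}

\section{Introduction}
Optimal transport costs are hard to estimate in high dimension. Let $T_p(F_0,F_1)$ be the cost of transporting $F_0$ to $F_1$ under the ground cost $|x-y|^p$. From $n$ observations of each law, the best uniform accuracy is $n^{-\min\{1/2,\,p/d,\,2/d\}}$ up to logarithmic factors. The usual remedies restrict the marginals, through smoothness or low dimension, or replace $T_p$ by a regularized cost.

The density ratio model (DRM) restricts only the link between the laws. It requires $dF_1/dF_0=\exp(\alpha+\beta^\top q)$ for a known basis $q$, and $F_0$ may be discrete, singular or arbitrarily rough. \citet{ma2026} computed the variance saved by this restriction for the quadratic entropic cost at fixed regularization. In that setting the unrestricted estimator already has the parametric rate. We ask whether the restriction helps when the regularization is small or absent, where the rate itself is the difficulty.

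Let the sample sizes be $n_0,n_1$, with $n=n_0+n_1$ and $m=\min(n_0,n_1)$. We show that the minimax risk under the DRM is
\begin{equation}\label{eq:intro}
 m^{-1/2}+n^{-\gamma}
\end{equation}
up to logarithmic factors, with $\gamma=\gamma(p,d)$ given in Table~\ref{tab:rates}. The pooled estimator attains \eqref{eq:intro} without a bandwidth or regularization parameter.

\begin{table}[ht]
\centering\small
\caption{Minimax exponents. Up to logarithmic factors, the risk is $m^{-1/2}+m^{-\gamma_{\rm NP}}$ in the nonparametric (NP) model and $m^{-1/2}+n^{-\gamma}$ under the DRM.}\label{tab:rates}
\begin{tabular}{lccccc}\toprule
 & $0<p\le1-\frac2d$ & $1-\frac2d<p<1$ & $p=1$ & $1<p<2$ & $p\ge2$\\\midrule
$\gamma_{\rm NP}$ (known) & $p/d$ & $p/d$ & $1/d$ & $p/d$ & $2/d$\\
$\gamma$ (Theorem~\ref{th:main}) & $(1+p)/(d-1)$ & $2/d$ & $2/(d-1)$ & $p/d$ & $2/d$\\\bottomrule
\end{tabular}
\end{table}

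When the ground cost is a metric, that is, when $p\le1$, the exponent $\gamma$ is more than twice $\gamma_{\rm NP}$. For $p>1$ the two are equal. For every $p$, the smaller sample enters only through a parametric term.

Three further results follow from the same analysis. When $p\le1$ and $\gamma>1/2$, the pooled estimator attains the semiparametric efficiency bound for the unregularized cost. If the ratio is only $s$-H\"older, the term $m^{-1/2}$ in \eqref{eq:intro} becomes $m^{-(s+p)/(2s+d)}$ for $p\le1$. For the quadratic entropic cost and comparable samples, the DRM gives no polynomial gain however the regularization shrinks.

\section{Related Work}
\paragraph{Rates for transport costs.}
\citet{chizat2020} and \citet{manole2024} obtain the unrestricted upper bounds from semiconcavity of potentials and the entropy bound of \citet{bronshtein1976}. Lower bounds that match up to logarithms appear in \citet{liang2019}, \citet{nwr2022} and \citet{manole2024}. \citet{kato2026} determine the effect of a lower bound on the distance, which does not improve the minimax rate for $W_1$. \citet{leung2026} treat all $p>0$ and find the joint rate in sample size and entropic regularization. Neither of the last two papers restricts the density ratio. Our lower bounds use the testing problem of \citet{nwr2022}, and they subtract an affine part of the cost as in \citet{manole2024} and \citet{leung2026}. The additional difficulty here is that one prescribed smooth ratio must link the two marginals.

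\paragraph{Structure that improves the rate.}
For $s$-smooth densities, $W_1$ can be estimated at rate $n^{-(s+1)/(2s+d)}$ \citep{liang2019,nwb2022}. For disjoint convex compact supports, \citet{manole2024} bound the error of empirical $W_1$ by $n^{-2/d}$. \citet{hsm2024} show that a low-dimensional marginal improves the rate because $c$-transforms do not increase covering numbers. We apply their observation to the boundaries of small cubes. Our marginals have a common support, and they need be neither smooth nor low-dimensional. Our limit theorem follows the dual approach of \citet{hkms2024}, applied to a weighted class of potentials.

\paragraph{Density ratios and pooling.}
The pooled fit is the empirical-likelihood fit of \citet{qin1998}. Its use for transport costs and the projection formula for the efficiency bound are due to \citet{ma2026}, who leave shrinking regularization open. \citet{coste2026} study the Wasserstein distance from a reweighted sample to its population target. We study the distance between two reweightings of one sample, in which part of the error can cancel.

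\section{Structured Transport Estimation}
\subsection{Models and targets}
Let $K=[0,1]^d$ with $d\ge2$. We observe independent samples $X_1,\ldots,X_{n_0}\sim F_0$ and $Y_1,\ldots,Y_{n_1}\sim F_1$ on $K$, with $m\ge2$. Put $\rho_g=n_g/n$, write $E_g$ for expectation under $F_g$, and write $\mu f$ or $\mu(f)$ for $\int f\,d\mu$. For $p>0$ and $\varepsilon\ge0$, define
\[
 \Psi_{p,\varepsilon}(F_0,F_1)=\inf_{\pi\in\Pi(F_0,F_1)}\Big\{\int|x-y|^p\,d\pi+\varepsilon\operatorname{KL}(\pi\Vert F_0\otimes F_1)\Big\},\qquad T_p=\Psi_{p,0},
\]
where $\Pi(F_0,F_1)$ is the set of couplings. Thus $T_p=W_p^p$ for $p\ge1$. We extend $T_p$ by homogeneity to finite measures of equal mass.

\begin{assumption}\label{ass}
The basis $q$ is a fixed finite vector of $C^2$ functions on $K$, not all constant. The radius $B>0$ is fixed.
\end{assumption}

The model $\cP_{\rm DRM}$ consists of all pairs of probability measures on $K$ with
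\[
 dF_1=r\,dF_0,\qquad r=\exp(\alpha+\beta^\top q),\qquad |\beta|\le B.
\]
For $s>0$, the model $\cP_s$ requires instead that $\|\log r\|_{C^s(K)}\le B$. The $C^s$ norm controls the derivatives of order below $s$ and the H\"older constant, of order $s-\lceil s\rceil+1$, of the highest of them. The minimax risk over a model $\cP$ is
\[
 \cR_{p,\varepsilon}(\cP)=\inf_{\widetilde T}\sup_{(F_0,F_1)\in\cP}E|\widetilde T-\Psi_{p,\varepsilon}(F_0,F_1)|,\qquad \cR_p=\cR_{p,0}.
\]
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,p,q,B,s$.

\subsection{Pooled estimator}
Let $Q=(1,q^\top)^\top$ and $\theta=(\alpha,\beta^\top)^\top$, and set $r_\theta=\exp(\theta^\top Q)$ and $\omega_\theta=\rho_0+\rho_1r_\theta$. Let $\Pn$ be the empirical measure of the pooled observations $Z_1,\ldots,Z_n$. Choose $\widehat\theta$ to maximize
\[
 \ell_n(\theta)=\sum_{j=1}^{n_1}\theta^\top Q(Y_j)-\sum_{i=1}^n\log\omega_\theta(Z_i)\qquad\text{over }\alpha\in\mathbb R,\ |\beta|\le B.
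\]
A maximizer exists because $\ell_n\to-\infty$ as $|\alpha|\to\infty$. Define
\begin{equation}\label{eq:estimator}
 \widehat F_0=\frac{\Pn}{\omega_{\widehat\theta}},\qquad \widehat F_1=\frac{r_{\widehat\theta}\,\Pn}{\omega_{\widehat\theta}},\qquad \widehat T=T_p(\widehat F_0,\widehat F_1).
\end{equation}
The equation $\partial_\alpha\ell_n=0$ gives both measures mass one. This is the estimator of \citet{ma2026} with a bounded tilt and no regularization. It requires one logistic regression and one linear program.

\section{Rate Geometry}
\subsection{Potentials weighted by the contrast}
At the true pair, put
\[
 \omega=\rho_0+\rho_1r,\qquad H=\rho_0F_0+\rho_1F_1=E\Pn,\qquad w=\frac{1-r}{\omega}.
\]
Then $F_0-F_1=wH$. For $p\le1$, let $\cH$ be the class of functions on $K$ that vanish at a fixed point and satisfy $|f(x)-f(y)|\le|x-y|^p$. Kantorovich--Rubinstein duality gives
\begin{equation}\label{eq:KR}
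 T_p(F_0,F_1)=\max_{f\in\cH}(F_0-F_1)f=\max_{f\in\cH}H(fw).
\end{equation}
The class $\cH$ has entropy of order $\eta^{-d/p}$ at accuracy $\eta$, which produces the unrestricted rate. Once the sign of $w$ is known, most of this class can be discarded. For $f\in\cH$, define
\[
 f^+(x)=\min_{y:\,w(y)\le0}\{f(y)+|x-y|^p\},\qquad f^w(y)=\max_{x:\,w(x)\ge0}\{f^+(x)-|x-y|^p\}.
\]
Both functions satisfy the same H\"older condition and are bounded by $C$. We have $f^+\ge f$ with equality on $\{w\le0\}$, and $f^w\le f^+$ with equality on $\{w\ge0\}$. Hence
\begin{equation}\label{eq:improve}
 f^ww\ge fw\quad\text{everywhere on }K.
\end{equation}
This improvement holds whatever the baseline is. It therefore suffices to control $\cG_w=\{f^ww:f\in\cH\}$. Write $N(\eta,\cG)$ for the covering number in the uniform norm.

\begin{proposition}[Entropy of weighted potentials]\label{pr:entropy}
Let $0<p\le1$ and $0<s\le2$. Suppose that $\|w\|_{C^s(K)}\le1$ and that $w$ has a zero in $K$. With $\kappa=\max\{1/\gamma,\ d/(s+p)\}$,
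\[
 \log N(\eta,\cG_w)\le C\eta^{-\kappa}\log^2(2/\eta),\qquad 0<\eta\le1.
\]
\end{proposition}

The function $f^w$ can be rough only near the interface $\{r=1\}$, and there its weight is small. The interface contributes the exponent $(1+p)/(d-1)$, and it need not be a smooth hypersurface. Away from it, $f^w$ is semiconcave or semiconvex, which contributes $2/d$. For $p=1$, the values of $f^w$ on such a region are determined by its values on a surrounding surface, and $2/d$ becomes $2/(d-1)$. The proof is in Appendix~\ref{app:entropy}.

\subsection{Minimax rates}
\begin{theorem}[Minimax rates under the DRM]\label{th:main}
Under Assumption~\ref{ass}, for every $p>0$ and all $n_0,n_1\ge2$,
\[
 c\{m^{-1/2}+(n\log n)^{-\gamma}\}\le\cR_p(\cP_{\rm DRM})\le\sup_{\cP_{\rm DRM}}E|\widehat T-T_p|\le C\{m^{-1/2}+n^{-\gamma}\log^2n\}.
\]
For $p\le1$, the risk of $\widehat T$ at a pair with tilt $\beta$ is at most $C\{m^{-1/2}+|\beta|\,n^{-\gamma}\log^2n\}$.
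\end{theorem}

The exponent is the same for every basis. The last statement shows that, for metric costs, the dimension-dependent error shrinks with the tilt. In particular, the rate is parametric in every dimension when $|\beta|\le Cn^{-1/2}$.

Each lower-bound construction for the second term uses a single ratio. When $\gamma<1/2$, that term therefore persists if $r$ is revealed to the statistician. The difference between $p\le1$ and $p>1$ comes from the mass common to the two laws. For a metric cost it can stay in place; see also \citet{gangbo1996}. For $p>1$, several short moves are cheaper than one long move, so the common mass serves as a relay and its fine structure enters the cost. Appendices~\ref{app:upper} and~\ref{app:lower} prove the two bounds.

\section{Efficiency, Smooth Ratios, and Regularization}
\subsection{Efficient inference without regularization}
For $p\le1$, the inequality $\gamma>1/2$ holds when $p=1$ and $d\le4$, or when $p<1$ and $d\le3$. In these cases the variance is the leading source of error. Put $M=E_1(QQ^\top/\omega)$, and let $\Pi_Qf=Q^\top M^{-1}E_1(Qf/\omega)$ be the weighted projection onto the span of $Q$.

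\begin{theorem}[Efficiency for metric costs]\label{th:efficient}
Let $p\le1$ and $\gamma>1/2$, and let $\rho_0,\rho_1$ converge to positive limits. Under Assumption~\ref{ass}, fix a pair in $\cP_{\rm DRM}$ with $|\beta|<B$ and $M\succ0$. Suppose that the maximizer $f_0$ in \eqref{eq:KR} is unique on $\operatorname{supp}F_0$ up to a constant. Then $\widehat T$ is regular and semiparametrically efficient, and $\sqrt n(\widehat T-T_p)\Rightarrow N(0,V)$, where at the limiting fractions
\begin{equation}\label{eq:variance}
 V=\frac{\Var_0f_0}{\rho_0}+\frac{\Var_1f_0}{\rho_1}-\frac1{\rho_0\rho_1}E_1\frac{(f_0-\Pi_Qf_0)^2}{\omega}.
\end{equation}
The plug-in estimate of $V$ is consistent, so Wald intervals are asymptotically valid if $V>0$.
\end{theorem}

Formula \eqref{eq:variance} is the projection identity of \citet{ma2026} for the potentials $(f_0,-f_0)$. The new content is that the bound is attained without regularization, in dimensions where the unrestricted minimax rate is as slow as $n^{-1/4}$ for $W_1$ and $n^{-p/3}$ for $p<1$. For $p=1$, uniqueness holds whenever $F_0$ is equivalent to Lebesgue measure on $K$ and $r\ne1$ almost everywhere (Appendix~\ref{app:efficient}).

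\subsection{Ratios outside a parametric family}
The gain does not depend on choosing a correct finite basis. Appendix~\ref{app:smooth} estimates $w$ by a piecewise polynomial regression of the group labels and substitutes the result in \eqref{eq:KR}.

\begin{theorem}[Minimax rates under a smooth ratio]\label{th:smooth}
For $0<p\le1$, $s>0$ and all $n_0,n_1\ge2$,
\[
 c\Big\{\frac{m^{-\frac{s+p}{2s+d}}}{\log m}+(n\log n)^{-\gamma}\Big\}\le\cR_p(\cP_s)\le C\Big\{m^{-\frac{s+p}{2s+d}}\log m+n^{-\gamma}\log^2n\Big\}.
\]
For $p>1$, the lower bound of Theorem~\ref{th:main} holds for $\cP_s$.
\end{theorem}

For $W_1$ and comparable samples, the exponent is $\min\{(s+1)/(2s+d),\,2/(d-1)\}$. The first entry is the exponent for two $s$-smooth densities. Smoothness of the ratio alone is therefore as useful as smoothness of both densities when $d\le5$, and also when $d\ge6$ and $s\le(d+1)/(d-5)$. Beyond that threshold, the roughness of the baseline sets the rate.

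\subsection{Shrinking regularization}
We now return to the quadratic entropic cost studied by \citet{ma2026}. Let $\cR^{\rm NP}_\varepsilon(N)$ be the minimax risk for $\Psi_{2,\varepsilon}$ over all pairs of laws on $K$, with $N$ observations from each.

\begin{theorem}[Equivalence with the unrestricted problem]\label{th:entropic}
Under Assumption~\ref{ass}, there is a constant $A\ge1$ such that, for all $\varepsilon\in[0,1]$ and $n_0,n_1\ge2$,
\[
 c\big\{m^{-1/2}+\cR^{\rm NP}_{A\varepsilon}(\lceil An\rceil)\big\}-Ce^{-c/\varepsilon}\le\cR_{2,\varepsilon}(\cP_{\rm DRM})\le Cm^{-1/2}+\cR^{\rm NP}_\varepsilon(\lceil n/A\rceil),
\]
where $e^{-c/0}=0$. Consequently, for $d\ge5$ and up to powers of $\log n$, the risk $\cR_{2,\varepsilon}(\cP_{\rm DRM})$ is
\begin{equation}\label{eq:entropic}
 m^{-1/2}+\min\{n^{-2/d},\ n^{-1/2}\varepsilon^{1-d/4}\}.
\end{equation}
\end{theorem}

The comparison in the first display loses no logarithmic factor when $\varepsilon\le c/\log n$. For the quadratic cost, the DRM makes the smaller sample as informative as the larger one, at a price of $m^{-1/2}$, and it gives no further gain in rate. Appendix~\ref{app:entropic} proves the comparison and deduces \eqref{eq:entropic} from the unrestricted rate of \citet{leung2026}.

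\section{Discussion and Limitations}
The value of a density ratio restriction depends on the ground cost. With comparable samples and $p>1$, it leaves the minimax exponent unchanged. For metric costs it gives a polynomial gain, and in low dimensions it permits efficient inference without regularization.

The bounds in Theorems~\ref{th:main} and~\ref{th:smooth} match only up to logarithmic factors. For $1<p<2$, our least favorable pairs have tilts tending to zero. At a fixed tilt our constructions give only the lower bound $(n\log n)^{-2/d}$, and we do not determine the rate there. The estimator in Theorem~\ref{th:smooth} uses the value of $s$. All results assume bounded support and a ratio bounded away from zero and infinity.

\appendix
\section*{Appendices}
Appendix~\ref{app:prelim} states the known results that we use. Appendices~\ref{app:entropy}--\ref{app:lower} prove Proposition~\ref{pr:entropy} and Theorem~\ref{th:main}. Appendices~\ref{app:efficient}--\ref{app:entropic} prove Theorems~\ref{th:efficient}--\ref{th:entropic}. Throughout, $D=d-1$ if $p=1$ and $D=d$ otherwise. For $p\le1$ this gives
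\[
 1/\gamma=\max\{D/2,\ (d-1)/(1+p)\}.
\]
\numberwithin{equation}{section}

\section{Preliminaries}\label{app:prelim}
\paragraph{(F1) Duality.} We have $T_p(\mu,\nu)=\max(\mu\varphi+\nu\psi)$ over pairs with $\varphi(x)+\psi(y)\le|x-y|^p$. Both functions can be taken bounded by $C$ and of the form $\inf_{y\in K}\{|\cdot-y|^p-a(y)\}$ \citep[Chapter~1]{villani2003}. For $\varepsilon>0$,
\[
 \Psi_{p,\varepsilon}(\mu,\nu)=\max_{\varphi,\psi}\Big\{\mu\varphi+\nu\psi-\varepsilon\int\big(e^{\{\varphi(x)+\psi(y)-|x-y|^p\}/\varepsilon}-1\big)\,d\mu\,d\nu\Big\}.
\]
At the maximum, the exponential is the density of the optimal coupling. The maximizers can be extended to $K$ so that this density integrates to one in either variable for every value of the other, and they then have the modulus of continuity of the cost \citep{nutz2021}. Using them as test functions gives $\Psi_{p,\varepsilon}(\mu,\nu')\ge\Psi_{p,\varepsilon}(\mu,\nu)+(\nu'-\nu)\psi$. Thus $\Psi_{p,\varepsilon}$ is Lipschitz in total variation, uniformly in $\varepsilon\ge0$.

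\paragraph{(F2) Semiconcave functions.} Consider functions on a fixed $j$-dimensional cube that are uniformly bounded, uniformly Lipschitz, and concave after subtracting $C|x|^2$. This class has $\log N(\delta)\le C\delta^{-j/2}$ \citep{bronshtein1976}.

\paragraph{(F3) Chaining.} Let $\Pn$ be the empirical measure of independent observations, with $H=E\Pn$. Let $\cG$ be uniformly bounded, with $\log N(\eta,\cG)\le C\eta^{-\kappa}\log^2(2/\eta)$. Symmetrization and Dudley's entropy integral \citep{vdvw1996}, truncated at $n^{-1/\kappa}$, give
\[
 E\sup_{g\in\cG}|(\Pn-H)g|\le C\{n^{-1/2}+n^{-1/\kappa}\log^2n\}.
\]
If $\kappa<2$, the entropy integral converges. Then $\sqrt n(\Pn-H)$ is equicontinuous in probability on $\cG$ for the uniform norm on $\operatorname{supp}H$, uniformly in $n$.

\paragraph{(F4) Tolerant testing.} Let $U$ be uniform on $\{1,\ldots,k\}$. Fix $\delta\in(0,1/10]$ and let $k=\lceil C_0\delta^{-1}N\log N\rceil$, where $C_0$ is universal and $N$ is large. Consider any test of $\TV(P,U)\le\delta$ against $\TV(P,U)\ge1/4$ based on $N$ observations from $P$. The sum of its maximal error probabilities is at least a universal positive constant \citep[Proposition~10 of the arXiv version]{nwr2022}.

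\paragraph{(F5) Moment matching.} For each even $L\ge2$, there are two laws on $[-1,1]$ whose first $L$ moments agree and whose values of $E|t|$ differ by at least $c/L$ \citep{lepski1999,cai2011}.

\section{Proof of the entropy bound}\label{app:entropy}
Let $\Gamma=\{x\in K:w(x)=0\}$. For a dyadic cube $I\subset K$, write $t_I$ for its side, $z_I$ for its center, and $w_I=\sup_I|w|$. Let $3I$ and $5I$ be its closed concentric dilates. Call $I$ \emph{near} if $5I$ meets $\Gamma$, and \emph{far} otherwise.

\begin{lemma}[Far cubes]\label{lem:far}
If $I$ is far, the restrictions to $I$ of $t_I^{-p}\{f^w-f^w(z_I)\}$, $f\in\cH$, have $\log N(\delta)\le C\delta^{-D/2}$.
\end{lemma}
\begin{proof}
The function $w$ has one strict sign on the convex set $5I\cap K$. If the sign is positive, then $f^w=f^+$ on $I$. In either case, one of $\pm f^w$ agrees on $I$ with a function
\[
 \varphi(x)=\min_{y\in S}\{a(y)+|x-y|^p\},\qquad x\in\mathbb R^d,
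\]
where $S$ is compact and disjoint from $5I$. For $x\in3I$ and $y\in S$ we have $|x-y|\ge t_I$. Each function in the minimum therefore has gradient at most $pt_I^{p-1}$ and Hessian at most $pt_I^{p-2}$ on $3I$. After rescaling $3I$ to a fixed cube, $t_I^{-p}\{\varphi-\varphi(z_I)\}$ belongs to a class as in (F2). This proves the claim for $p<1$.

For $p=1$ and $x\in I$, we have
\[
 \varphi(x)=\min_{z\in\partial(3I)}\{\varphi(z)+|x-z|\}.
\]
Indeed, $\varphi$ is $1$-Lipschitz, and equality holds where the segment from $x$ to a minimizing $y$ leaves $3I$. Two such functions are thus at least as close on $I$ as they are on $\partial(3I)$. Apply (F2) to each of the $2d$ faces of $3I$, which have dimension $d-1$.
\end{proof}

\begin{lemma}[Near cubes]\label{lem:near}
For every dyadic $t\le1$,
\[
 \sum_{I\text{ near},\ t_I=t}w_I^\kappa\le C\log(2/t)\,\big(t^{\kappa+1-d}+t^{s\kappa-d}\big).
\]
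\end{lemma}
\begin{proof}
There are $t^{-d}$ cubes of side $t$. If $s\le1$, each near cube has $w_I\le Ct^s$, and the claim follows.

Let $1<s\le2$. For each near $I$, choose a zero $\zeta_I\in5I\cap\Gamma$. Taylor's formula gives $w_I\le C(t|\nabla w(\zeta_I)|+t^s)$. Cubes with $|\nabla w(\zeta_I)|\le C_1t^{s-1}$ contribute at most $Ct^{s\kappa-d}$, where $C_1$ is a large constant. Group the others according to $\lambda<|\nabla w(\zeta_I)|\le2\lambda$, with $\lambda$ dyadic and $C_1t^{s-1}/2\le\lambda\le C$.

For a given $\lambda$, partition $K$ into dyadic cubes $S$ of side $l\asymp\lambda^{1/(s-1)}$, small enough that $\nabla w$ varies by at most $\lambda/(2\sqrt d)$ on each. Then $l\ge t$ if $C_1$ is large. Suppose that $S$ contains one of the zeros in this group. On $S$, some partial derivative of $w$ has one sign and modulus at least $\lambda/(2\sqrt d)$, while $|\nabla w|\le3\lambda$. Hence $\Gamma\cap S$ lies in a graph with Lipschitz constant $6\sqrt d$, and it meets at most $C(l/t)^{d-1}$ of the cubes $5I$. Summing over $S$ shows that the group has at most $Cl^{-1}t^{1-d}$ members.

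Each member has $w_I\le C\lambda t$, so the group contributes at most $Ct^{\kappa+1-d}\lambda^{\kappa-1/(s-1)}$. This bound is monotone in $\lambda$. At the two ends of the range it has orders $t^{s\kappa-d}$ and $t^{\kappa+1-d}$. There are at most $C\log(2/t)$ groups.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:entropy}]
Put $b_I=t_I^pw_I/\eta$. Starting from $K$, split a cube into its $2^d$ children whenever it is near and $b_I>1$. The resulting tree depends only on $w$ and $\eta$. Its depth is at most $C\log(2/\eta)$, because a split cube has $t_I^p>\eta$. By Lemma~\ref{lem:near},
\[
 \Sigma:=\sum_{I\text{ split}}b_I^\kappa\le C\eta^{-\kappa}\sum_t\log(2/t)\big\{t^{\kappa(1+p)-(d-1)}+t^{\kappa(s+p)-d}\big\}\le C\eta^{-\kappa}\log^2(2/\eta).
\]
Here $t$ runs over the side lengths of split cubes, and both powers of $t$ are nonnegative by the choice of $\kappa$. The tree has at most $1+2^d\Sigma$ cubes.

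For each cube in the tree, record the integer $\lfloor f^w(z_I)/t_I^p\rfloor$. There are at most $C$ possibilities at the root. By H\"older continuity, there are at most $C$ possibilities at any other cube once the record of its parent is given. The logarithm of the number of possible records is therefore at most $C(1+\Sigma)$.

On a leaf with $b_I\le1$, the record determines $f^ww$ within $Ct_I^pw_I\le C\eta$. Every other leaf is far. On such a leaf, refine the value of $f^w(z_I)/t_I^p$ to accuracy $1/b_I$ and apply Lemma~\ref{lem:far} with $\delta=1/b_I$. This determines $f^ww$ within $C\eta$ and adds at most $Cb_I^{D/2}\le Cb_I^\kappa$ to the logarithm of the count. Since $b_I$ is at most its value at the parent of $I$, these additions total at most $C\Sigma$. We have a $C\eta$-cover of logarithmic size at most $C(1+\Sigma)$. Replacing $\eta$ by $\eta/C$ finishes the proof.
\end{proof}

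\section{Upper bound for the pooled estimator}\label{app:upper}
Let $\theta$ be the true parameter and put $u=(\widehat\theta-\theta)^\top Q$. The next lemma needs no lower bound on the covariance of $q$, which is why the theorem is uniform over baselines.

\begin{lemma}[Error of the fitted log ratio]\label{lem:tilt}
Uniformly over $\cP_{\rm DRM}$ and $n_0,n_1\ge1$, we have $E(Hu^2+\Pn u^2)\le C/m$.
\end{lemma}
\begin{proof}
Normalization gives $|\alpha|\le C|\beta|$ and $|\widehat\alpha|\le C|\widehat\beta|$. Thus $\theta$ and $\widehat\theta$ are bounded. The score in the direction of a function $v$ is
\[
 S(v)=\sum_{j=1}^{n_1}\frac{\rho_0v}{\omega}(Y_j)-\sum_{i=1}^{n_0}\frac{\rho_1rv}{\omega}(X_i).
\]
It has mean zero and variance at most $n\rho_0\rho_1H(rv^2/\omega^2)\le Cm\,Hv^2$. The negative Hessian of $\ell_n$ at a parameter $\vartheta$ is $n\rho_0\rho_1\Pn(r_\vartheta QQ^\top/\omega_\vartheta^2)$, and $n\rho_0\rho_1\asymp m$. Since $\ell_n(\widehat\theta)\ge\ell_n(\theta)$, Taylor's formula gives
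\[
 cm\,\Pn u^2\le S(u).
\]
Choose functions $v_a$ in the span of $Q$ that form an orthonormal basis of this span in $L^2(H)$. Almost surely, every function in the span agrees with its expansion at all the observations. Define
\[
 \xi_1^2=\sum_aS(v_a)^2,\qquad \xi_2^2=\sum_{i,a}\{(\Pn-H)(Q_iv_a)\}^2.
\]
Then $E\xi_1^2\le Cm$ and $E\xi_2^2\le C/n$. With $\|u\|^2=Hu^2$, the Cauchy--Schwarz inequality gives
\[
 \Pn u^2\le C\|u\|\xi_1/m,\qquad (H-\Pn)u^2\le|\widehat\theta-\theta|\,\|u\|\,\xi_2\le C\|u\|\xi_2.
\]
Adding these yields $\|u\|\le C(\xi_1/m+\xi_2)$, and both bounds follow.
\end{proof}

\paragraph{The case $p\le1$.}
Since $Hw=0$, the continuous function $w$ has a zero. Also $H(f^ww)\le T_p$ for every $f\in\cH$, because additive constants do not affect \eqref{eq:KR}. If $f_0$ is a maximizer in \eqref{eq:KR}, then \eqref{eq:improve} gives
\begin{equation}\label{eq:oracle}
 (\Pn-H)(f_0w)\le\max_{f\in\cH}\Pn(fw)-T_p\le\sup_{g\in\cG_w}(\Pn-H)g.
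\end{equation}
Put $w_\vartheta=(1-r_\vartheta)/\omega_\vartheta$. We have $\widehat T=\max_{f\in\cH}\Pn(fw_{\widehat\theta})$ and $|w_{\widehat\theta}-w|\le C|u|$. By Lemma~\ref{lem:tilt}, replacing $w_{\widehat\theta}$ by $w$ costs at most $Cm^{-1/2}$ in expectation.

Uniformly in $\rho_0,\rho_1$, we have $\|w\|_{C^2}\le C|\beta|$. The transform $f^w$ depends only on the sign of $w$. Apply Proposition~\ref{pr:entropy} with $s=2$ to $w/(C|\beta|)$, the case $\beta=0$ being trivial. Then (F3) and \eqref{eq:oracle} give
\[
 E|\widehat T-T_p|\le C\{m^{-1/2}+|\beta|\,n^{-1/\kappa}\log^2n\}.
\]
For $s=2$ we have $\kappa=1/\gamma$, except when $(p,d)=(1,2)$. In that case $\kappa<2$ and the second term is absorbed by the first.

\paragraph{The case $p>1$.}
Let $\mathcal C$ be the class of bounded potentials in (F1). It has $\log N(\eta,\mathcal C)\le C\eta^{-d/\min(p,2)}$. For $p\ge2$ this is (F2). For $p<2$, replace $|z|^p$ by $(|z|^2+t^2)^{p/2}$ with $t^p=\eta$. Each potential changes by at most $\eta$ and becomes semiconcave with constant $Ct^{p-2}$. After multiplication by $t^{2-p}$, (F2) at accuracy $t^2$ gives entropy $Ct^{-d}$, as claimed. By duality,
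\[
 |\widehat T-T_p|\le C\,\Pn|u|+\sup_{\varphi\in\mathcal C}|(\Pn-H)(\varphi/\omega)|+\sup_{\varphi\in\mathcal C}|(\Pn-H)(r\varphi/\omega)|.
\]
The multipliers $1/\omega$ and $r/\omega$ are bounded. Lemma~\ref{lem:tilt} and (F3) complete the upper bound in Theorem~\ref{th:main}.\qed

\section{Lower bounds}\label{app:lower}
Some coordinate $q_i$ has nonzero gradient at an interior point of $K$. Choose orthonormal coordinates, with basis $\mathbf e_1,\ldots,\mathbf e_d$, in which this point is the origin and the gradient points along $\mathbf e_1$. Put $\bar q=\{q_i-q_i(0)\}/|\nabla q_i(0)|$. Fix $a>0$ so that the ball of radius $4a$ lies in $K$ and $|\nabla\bar q-\mathbf e_1|\le1/4$ on it. On this ball, $|\bar q(x)-x_1|\le|x|/4$.

We use ratios $r=e^{b\bar q}$ with $0<b\le b_0$, where $b_0$ is small. If a finite measure $G$ satisfies $G(1)=G(r)$, the pair $(G,rG)/G(1)$ belongs to $\cP_{\rm DRM}$. Taking $\bar q$ affine puts the same pairs in $\cP_s$. Everything in this appendix therefore applies to both models, and we write $\cP$ for either.

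\subsection{Two statistical reductions}
\begin{lemma}[Parametric term]\label{lem:twopoint}
For every $p>0$, we have $\cR_{p,\varepsilon}(\cP)\ge cm^{-1/2}$ uniformly in $\varepsilon\in[0,1]$.
\end{lemma}
\begin{proof}
Use laws on two points with different values of $\bar q$. Give the law of the larger sample masses $(1/3,2/3)$ and the other law masses $(t,1-t)$. The pair is in $\cP$ for $t$ in a fixed interval around $1/3$.

The cost is jointly continuous in $(t,\varepsilon)\in[0,1]^2$. For $\varepsilon=0$ it is proportional to $|t-1/3|$. For $\varepsilon>0$ it is real-analytic in $t\in(0,1)$ by the implicit function theorem, and its values at $t=0$ and $t=1$ differ. It is thus nonconstant on the interval for each $\varepsilon$, and by compactness its oscillation there is at least $c$. Divide the interval into $\lceil\sqrt m\rceil$ equal parts. Two points of one part have costs differing by at least $cm^{-1/2}$, and their sampling laws have bounded Kullback--Leibler divergence. Le Cam's two-point bound applies.
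\end{proof}

An \emph{embedding of size $\Lambda$} consists of a ratio $r=e^{b\bar q}$ and an affine map $P\mapsto G_P$, from laws on $\{1,\ldots,k\}$ to positive measures on $K$, such that
\begin{equation}\label{eq:embedding}
 G_P(1)=G_P(r)\asymp1,\qquad T_p(G_P,rG_P)-L(P)\asymp\Lambda\,\TV(P,U).
\end{equation}
Here $L$ is affine with $|L|\le C$, and the constants do not depend on $k$ or $P$.

\begin{lemma}[From embeddings to risk]\label{lem:embedding}
If there is an embedding of size $k^{-\gamma'}$ for every large $k$, then $\cR_p(\cP)\ge c(n\log n)^{-\gamma'}$.
\end{lemma}
\begin{proof}
Write $G_P=\sum_jP_jG_j$, and let $C_1$ bound the masses $G_j(1)$. Suppose that we have $N=\lceil C_2n\rceil$ observations from $P$. Accept an observation $j$ with probability $G_j(1)/C_1$. After acceptance, draw a point from $G_j/G_j(1)$ if a source observation is needed, or from $rG_j/G_j(1)$ if a target observation is needed. For large $C_2$, this simulates both samples from $(G_P,rG_P)/G_P(1)$, with failure probability at most $e^{-cn}$.

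Apply a nearly minimax estimator $\widetilde T$, clipped to $[0,d^{p/2}]$. With $\widehat P$ the empirical law of the $N$ observations, form $G_{\widehat P}(1)\widetilde T-L(\widehat P)$. This estimates $T_p(G_P,rG_P)-L(P)$ with mean absolute error at most $C\{\cR_p(\cP)+n^{-1/2}\}$.

Choose $\delta$ small in terms of the constants in \eqref{eq:embedding}, and take $k\asymp n\log n$ as in (F4). The estimated quantity then separates the two hypotheses in (F4) by at least $ck^{-\gamma'}$. Markov's inequality and (F4) imply $\cR_p(\cP)+n^{-1/2}\ge ck^{-\gamma'}$ for large $n$. Lemma~\ref{lem:twopoint} absorbs the term $n^{-1/2}$ and covers bounded $n$.
\end{proof}

It remains to construct an embedding of size $k^{-\gamma}$ in each range of $p$. The first two constructions use points $x_j,x_j',y_j,y_j'$ and the measures
\[
 \mu_P=\sum_{j=1}^k(P_j\delta_{x_j}+k^{-1}\delta_{x_j'}),\qquad \nu_P=\sum_{j=1}^k(k^{-1}\delta_{y_j}+P_j\delta_{y_j'}).
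\]
Suppose that, for bounded functions $\varphi$ and $\psi$, the reduced cost $|x-y|^p-\varphi(x)-\psi(y)$ has three properties. It vanishes on the pairs $(x_j,y_j)$ and $(x_j',y_j')$. It is at least $c\Lambda$ on all other source--target pairs. It is at most $C\Lambda$ on the crossed pairs $(x_j,y_j')$ and $(x_j',y_j)$. Then
\begin{equation}\label{eq:swap}
 T_p(\mu_P,\nu_P)-\mu_P\varphi-\nu_P\psi\asymp\Lambda\,\TV(P,U).
\end{equation}
Indeed, every coupling puts mass at least $2-2\sum_j\min(P_j,1/k)=2\TV(P,U)$ outside the pairs of zero reduced cost. One coupling attains this value and puts the remaining mass on crossed pairs.

\subsection{Mass near the interface}\label{sec:interface}
Let $p\le1$ and $b=b_0$. Every line parallel to $\mathbf e_1$ within distance $a$ of the origin contains a zero of $\bar q$ with $|x_1|\le a$. We can therefore choose $k$ such zeros $z_j$ at mutual distance at least $10h$, with $h\asymp k^{-1/(d-1)}$. Put
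\[
 x_j=z_j-h\mathbf e_1,\quad x_j'=x_j+h\mathbf e_2,\quad y_j=z_j+h\mathbf e_1,\quad y_j'=y_j+h\mathbf e_2.
\]
The pairs $(x_j,y_j)$ and $(x_j',y_j')$ have length $2h$, the crossed pairs have length $\sqrt5h$, and all other source--target pairs are longer. Thus \eqref{eq:swap} holds with $\varphi=(2h)^p$, $\psi=0$ and $\Lambda=h^p$.

We have $1-r\asymp h$ at the source points and $r-1\asymp h$ at the target points. The measure
\[
 G_P=h\Big(\frac{\mu_P}{1-r}+\frac{\nu_P}{r-1}\Big)
\]
has mass of order one and satisfies $G_P-rG_P=h(\mu_P-\nu_P)$. By \eqref{eq:KR}, $T_p(G_P,rG_P)=hT_p(\mu_P,\nu_P)$. This is an embedding of size $h^{1+p}\asymp k^{-(1+p)/(d-1)}$.

\subsection{Mass away from the interface}\label{sec:separated}
Let $p>0$ and $b=b_0$. Put $a_i=(2i-3)a\mathbf e_1$ for $i=0,1,2,3$, and fix a small $\tau>0$. We have $r\le1-c$ within distance $\tau$ of $a_0$ and $a_1$, and $r\ge1+c$ within distance $\tau$ of $a_2$ and $a_3$.

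Let $\mathcal E=\mathbf e_1^\perp$ if $p=1$, and $\mathcal E=\mathbb R^d$ otherwise, so that $\dim\mathcal E=D$. For $\xi,\zeta\in\mathcal E$ of norm at most $\tau$, put $J(\xi,\zeta)=|a_1+\xi-a_2-\zeta|^p$. The Hessian of $|\cdot|^p$ at $a_1-a_2$ has eigenvalue $p(2a)^{p-2}$ on $\mathbf e_1^\perp$ and $p(p-1)(2a)^{p-2}$ along $\mathbf e_1$. The mixed derivative of $J$ at zero is therefore invertible on $\mathcal E$.

Set $\varphi(\xi)=\nabla_\xi J(0,0)\cdot\xi-C_1|\xi|^2$, with $C_1$ so large that $J(\cdot,\zeta)-\varphi$ is uniformly strongly convex. Let $\psi(\zeta)$ be its minimum. The implicit function theorem gives a smooth map $\zeta(\cdot)$ near zero, with $\zeta(0)=0$ and $\nabla_\xi J(\xi,\zeta(\xi))=\nabla\varphi(\xi)$. Hence $\xi'$ minimizes $J(\cdot,\zeta(\xi'))-\varphi$, and
\[
 J(\xi,\zeta(\xi'))-\varphi(\xi)-\psi(\zeta(\xi'))\asymp|\xi-\xi'|^2
\]
on a fixed neighborhood of zero. In that neighborhood choose $k$ disjoint pairs $(\xi_j,\xi_j')$ of adjacent points of a grid with mesh $h\asymp k^{-1/D}$. Put $x_j=a_1+\xi_j$ and $y_j=a_2+\zeta(\xi_j)$, and define the primed points in the same way. Then \eqref{eq:swap} holds with $\Lambda=h^2$.

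For $p\le1$, the measures $G_P=\mu_P/(1-r)+\nu_P/(r-1)$ give an embedding of size $k^{-2/D}$, again by \eqref{eq:KR}. Together with Section~\ref{sec:interface}, this proves the lower bound for $p\le1$.

For $p>1$, the common mass does not cancel. We route it through two additional atoms. The following lemma includes regularization for use in Appendix~\ref{app:entropic}.

\begin{lemma}[Relay]\label{lem:relay}
Let $p>1$ and let $\tau$ be small. For probability measures $\mu$ and $\nu$ supported within distance $\tau$ of $a_1$ and $a_2$, respectively, define
\[
 G=\lambda_0\delta_{a_0}+\mu+\frac\nu r+\frac{\lambda_3}{r(a_3)}\delta_{a_3},\qquad \lambda_0=\frac{\mu(r)}{1-r(a_0)},\qquad \lambda_3=\frac{\nu(1/r)}{1-1/r(a_3)}.
\]
Then $z:=G(1)=G(r)\asymp1$, and for $\varepsilon\in[0,1]$,
\[
 0\le\Psi_{p,\varepsilon}(\mu,\nu)+L_\varepsilon-z\,\Psi_{p,\varepsilon}(G/z,rG/z)\le Ce^{-c/\varepsilon},
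\]
where
\[
 L_\varepsilon=\int r(x)|x-a_0|^p\,d\mu(x)+\int\frac{|y-a_3|^p}{r(y)}\,d\nu(y)+\varepsilon\Big(\lambda_0\log\frac z{\lambda_0}+\log z+\lambda_3\log\frac z{\lambda_3}\Big).
\]
\end{lemma}
\begin{proof}
Let $\pi_*$ be optimal for $\Psi_{p,\varepsilon}(\mu,\nu)$, and define $\pi$ by
\[
 z\pi=\delta_{a_0}\otimes\{r(a_0)\lambda_0\delta_{a_0}+r\mu\}+\pi_*+\Big\{\frac\nu r+\frac{\lambda_3}{r(a_3)}\delta_{a_3}\Big\}\otimes\delta_{a_3}.
\]
The three terms have masses $\lambda_0$, $1$ and $\lambda_3$. The marginals of their sum are $G$ and $rG$, so $G(1)=G(r)$. With respect to $(G/z)\otimes(rG/z)$, the density of $\pi$ on the three parts is $z/\lambda_0$, $z\,d\pi_*/d(\mu\otimes\nu)$ and $z/\lambda_3$. The objective at $\pi$ is therefore $\{\Psi_{p,\varepsilon}(\mu,\nu)+L_\varepsilon\}/z$. This proves the first inequality.

For the second, call the part of the support near $a_i$ block $i$. The three parts of $\pi$ use the block pairs
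\[
 \{(0,0),(0,1)\},\qquad\{(1,2)\},\qquad\{(2,3),(3,3)\}.
\]
They have disjoint source blocks and disjoint target blocks. For $\varepsilon>0$ we can thus choose $\varphi,\psi$ so that, on these five pairs, the density of $\pi$ is $\exp[\{\varphi(x)+\psi(y)-|x-y|^p\}/\varepsilon]$. For $\varepsilon=0$, use Kantorovich potentials of $(\mu,\nu)$ on the middle pair, and impose $\varphi(x)+\psi(y)=|x-y|^p$ on the other four. In both cases $(G\varphi+G(r\psi))/z$ equals the objective at $\pi$.

Each part leaves one additive constant free. By (F1), the potentials of $(\mu,\nu)$ oscillate by at most $C\tau$ on their blocks, and their means sum to $\Psi_{p,\varepsilon}(\mu,\nu)=(2a)^p+O(\tau)$. With $\varrho=2^{p-1}$, we can therefore choose the constants so that $\varphi$ and $\psi$ are within $C(\tau+\varepsilon)$ of $(2a)^p\varphi_i$ and $(2a)^p\psi_i$ on block $i$, where
\[
 (\varphi_i)=(0,-\varrho,-2\varrho,-2\varrho-1),\qquad(\psi_i)=(0,1,1+\varrho,1+2\varrho).
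\]
These numbers satisfy $\varphi_i+\psi_j=|i-j|^p$ on the five pairs. On the other pairs, $\varphi_i+\psi_j<|i-j|^p$. For $j\le i$ the left side is negative, and for $j>i$ this follows from $1+\varrho<2^p$ and $1+2^p<3^p$.

For small $\tau$, it follows that $\varphi(x)+\psi(y)-|x-y|^p\le-c+C\varepsilon$ on all other block pairs. If $\varepsilon=0$, the pair $(\varphi,\psi)$ is feasible and $\pi$ is optimal. If $\varepsilon>0$, the exponential in (F1) has integral at most $1+Ce^{-c/\varepsilon}$, which proves the second inequality.
\end{proof}

Apply the lemma with $\varepsilon=0$ to $(\mu_P/2,\nu_P/2)$. The resulting $G$ and $L_0$ are affine in $P$. This gives an embedding of size $k^{-2/d}$ for every $p>1$, and proves the lower bound for $p\ge2$.

\subsection{Small tilts and short moves}
Let $1<p<2$. Take $h=c_1k^{-1/d}$ with $c_1$ small, and set $b=h$. Put $I=\lfloor a/(2h)\rfloor$, $t_i=-a+ih$ for $0\le i<I$, and $t_I=a$. For each $v\in h\mathbb Z^{d-1}$ with $|v|\le a/2$, call the points $(t_0,v),\ldots,(t_I,v)$ a \emph{lane}. The number of lanes is of order $h^{1-d}\asymp kh$. On a given lane, write $r_i$ for the ratio at site $i$. Then $1-r_i\asymp h$ for $i<I$, and $r_I-1\asymp h$.

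Mark $k$ sites whose indices $i$ are odd and at most $I-2$. Set $\xi=P_j-1/k$ at the $j$th marked site, and $\xi=0$ at every other site. The negative parts $\xi^-$ sum to $\TV(P,U)$.

\paragraph{The baseline.} On each lane, define masses $\mu_i$ and fluxes $J_i$ by
\[
 J_0=\frac1k,\quad\mu_0=\frac{J_0}{1-r_0};\qquad \mu_i=\frac{J_{i-1}+\xi_i}{r_i},\quad J_i=\mu_i-\xi_i\quad(0<i<I);\qquad\mu_I=\frac{J_{I-1}}{r_I-1}.
\]
Let $G_P$ have these masses, which are affine in $P$. We have $J_i-J_{i-1}=(1-r_i)\mu_i$ for $0<i<I$. Since $\xi_i\ge-1/k$, induction gives $\mu_i\ge0$ and $J_i\ge1/k$. Telescoping gives $\sum_{i=0}^I(1-r_i)\mu_i=0$, so $G_P(1)=G_P(r)$.

Let $\bar P$ be the total of $P_j$ over the marked sites of the lane. The inequality $J_i\le(1+Ch)J_{i-1}+Ch\xi_i^+$ gives $J_i\le C(1/k+h\bar P)$. The mass of the lane therefore lies between $c/(kh)$ and $C\{1/(kh)+\bar P\}$. Summing over lanes gives $G_P(1)\asymp1$.

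\paragraph{The reduced cost.} Put $\varphi(t_i)=\sum_{l=1}^i(t_l-t_{l-1})^p$ and
\[
 \widetilde c(x,y)=|x-y|^p-\varphi(y_1)+\varphi(x_1),\qquad L(P)=\int\varphi(x_1)\{r(x)-1\}\,dG_P(x).
\]
Then $T_p(G_P,rG_P)-L(P)$ is the optimal cost for $\widetilde c$. Superadditivity of $t^p$ gives $\widetilde c\ge0$. The reduced cost is zero for staying in place and for a \emph{hop}, meaning a move from site $i$ to site $i+1$ of the same lane.

\paragraph{Upper bound.} On each lane, send $J_i$ from site $i$ to site $i+1$. Leave mass $r_0\mu_0$ at site $0$, mass $\xi_i$ at each interior site $i$, and mass $\mu_I$ at site $I$. This signed plan has marginals $G_P$ and $rG_P$. Wherever $\xi_i<0$, replace the mass left at $i$ by zero, reduce both adjacent hops by $\xi_i^-$, and send $\xi_i^-$ from site $i-1$ to site $i+1$. The marginals do not change. Each hop is reduced at most once and $\xi_i^-\le1/k$, so the result is a coupling. Its reduced cost is $(2^p-2)h^p\,\TV(P,U)$.

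\paragraph{Lower bound.} Take any coupling and an odd index $i\le I-2$. The mass moving forward across the gap $(t_i,t_{i+1})$ is at least the net flux, which is the sum of $J_i$ over the lanes. On each lane, the hop across this gap carries at most
\[
 \min(\mu_i,\ r_{i+1}\mu_{i+1})=\min(J_i+\xi_i,\ J_i)=J_i-\xi_i^-.
\]
Forward moves other than hops must therefore carry at least the sum of $\xi_i^-$ over the lanes.

Such a move has reduced cost at least $ch^p$ for each of these gaps that it crosses. If it spans only one gap, it changes lanes, and $\widetilde c\ge(2^{p/2}-1)h^p$. If it spans $l\ge2$ gaps, each has length at least $h$, and $\widetilde c\ge(l^p-l)h^p\ge(2^{p-1}-1)lh^p$. Summing over $i$ shows that the reduced cost of the coupling is at least $ch^p\,\TV(P,U)$.

We have an embedding of size $h^p\asymp k^{-p/d}$. Lemmas~\ref{lem:twopoint} and~\ref{lem:embedding} now give the lower bound in Theorem~\ref{th:main} for all $p>0$, in both $\cP_{\rm DRM}$ and $\cP_s$.\qed

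\section{Efficiency for metric costs}\label{app:efficient}
We keep the actual fractions $\rho_g$ in the expansions. Let $K_0=\operatorname{supp}F_0$, and take the functions in $\cH$ to vanish at a point $x_*\in K_0$.

\paragraph{Linearization.} Lemma~\ref{lem:tilt} and $M\succ0$ give $\widehat\theta-\theta=O_p(n^{-1/2})$. The constraint on $\beta$ is thus inactive with probability tending to one. Expanding the score equation gives
\begin{equation}\label{eq:theta}
 \widehat\theta-\theta=(n\rho_0\rho_1M)^{-1}S(Q)+o_p(n^{-1/2}).
\end{equation}
We have $\partial_\theta w_\theta=-r_\theta Q/\omega_\theta^2$. The class $\cH$ is compact in the uniform norm, so the law of large numbers holds uniformly on it. Therefore, uniformly in $f\in\cH$,
\begin{equation}\label{eq:expand}
 \Pn(fw_{\widehat\theta})=\Pn(fw)-(\widehat\theta-\theta)^\top E_1(fQ/\omega)+o_p(n^{-1/2}).
\end{equation}

Let $\widehat f$ maximize the left side. Then $H(\widehat fw)\to T_p$ in probability. By compactness and uniqueness, $\widehat f\to f_0$ uniformly on $K_0$ in probability. By \eqref{eq:improve}, the same holds for $\widehat f^w-\widehat f^w(x_*)$. Moreover,
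\[
 H|(\widehat f^w-\widehat f)w|=H\{(\widehat f^w-\widehat f)w\}\le T_p-H(\widehat fw)\to_p0.
\]
We have $F_0\ne F_1$, since otherwise uniqueness would force $K_0$ to be a single point, contrary to $M\succ0$. Thus $H|w|=2\TV(F_0,F_1)>0$, and the last display gives $\widehat f^w(x_*)\to_p0$. Hence $\widehat f^w\to f_0$ uniformly on $K_0$ in probability. The same argument gives $f_0^w=f_0$ on $K_0$.

In the stated dimensions, Proposition~\ref{pr:entropy} with $s=2$ has $\kappa<2$. By \eqref{eq:improve} and the equicontinuity in (F3),
\[
 \Pn(\widehat fw)\le T_p+(\Pn-H)(\widehat f^ww)=\Pn(f_0w)+o_p(n^{-1/2}).
\]
Substituting in \eqref{eq:expand} bounds $\widehat T$ from above. Taking $f=f_0$ in \eqref{eq:expand} gives the matching lower bound. With \eqref{eq:theta}, we obtain
\[
 \widehat T=\Pn(f_0w)-\frac{S(\Pi_Qf_0)}{n\rho_0\rho_1}+o_p(n^{-1/2})=\frac1n\Big\{\sum_i\chi_0(X_i)+\sum_j\chi_1(Y_j)\Big\}+o_p(n^{-1/2}),
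\]
where, with $e=f_0-\Pi_Qf_0$,
\[
 \chi_0=\frac1{\rho_0}\Big(f_0-\frac{re}\omega\Big),\qquad\chi_1=-\frac1{\rho_1}\Big(f_0-\frac e\omega\Big).
\]
The normal equations $E_1(Qe/\omega)=0$ give $\rho_0E_0\chi_0+\rho_1E_1\chi_1=T_p$ and $E_1(f_0e/\omega)=E_1(e^2/\omega)$. Expanding $\rho_0\Var_0\chi_0+\rho_1\Var_1\chi_1$ then gives \eqref{eq:variance}. The summands are bounded, so the central limit theorem applies.

\paragraph{Efficiency.} The tangent space of the DRM consists of the centered square-integrable pairs $(s_0,s_1)$ with $s_1-s_0\in\operatorname{span}(Q)$ \citep[Appendix~B]{ma2026}. Consider a path that is differentiable in quadratic mean with this score. Its marginals are differentiable in total variation. Since the maximizer in \eqref{eq:KR} is unique on $K_0$, the derivative of $T_p$ is $E_0(f_0s_0)-E_1(f_0s_1)$. On the other hand,
\[
 \rho_0E_0(\chi_0s_0)+\rho_1E_1(\chi_1s_1)=E_0(f_0s_0)-E_1(f_0s_1)+E_1\{e(s_1-s_0)/\omega\},
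\]
and the last term is zero. Also $\chi_0-\chi_1=\Pi_Qf_0/(\rho_0\rho_1)$, so the centered pair $(\chi_0,\chi_1)$ lies in the tangent space. It is therefore the canonical gradient. Asymptotic linearity with this gradient implies regularity and efficiency by Le Cam's third lemma \citep[Section~25.3]{vdv1998}.

The plug-in variance replaces $(f_0,F_g,\omega)$ by $(\widehat f,\widehat F_g,\omega_{\widehat\theta})$. It is consistent because the functions converge uniformly on $K_0$ and the measures converge weakly, in probability.\qed

\paragraph{A sufficient condition for uniqueness.} Let $p=1$, let $F_0$ be equivalent to Lebesgue measure on $K$, and let $r\ne1$ almost everywhere. Fix an optimal coupling of the positive and negative parts of $F_0-F_1$. Almost every $x$ is an endpoint of a nondegenerate segment used by this coupling, and every maximizer has slope one along that segment. This fixes its gradient at $x$ whenever the gradient exists. Any two maximizers thus have the same gradient almost everywhere, so they differ by a constant.

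\section{Smooth ratios}\label{app:smooth}
\subsection{Estimator and upper bound}
Let $N=\lfloor n/2\rfloor$. Draw $N$ independent group labels with probabilities $\rho_0,\rho_1$, and for each label take the next unused observation of that group. A group is exhausted with probability at most $Ce^{-cm}$, in which case the estimator returns zero. Up to this error, we may work with independent pairs $(Z_i,\sigma_i)$, $i\le N$, where $\sigma_i=1/\rho_0$ for group $0$ and $\sigma_i=-1/\rho_1$ for group $1$. They satisfy
\[
 Z_i\sim H,\qquad E(\sigma_i\mid Z_i)=w(Z_i),\qquad E(\sigma_i^2\mid Z_i)\le CN/m,\qquad\|w\|_{C^s}\le C.
\]
Write $\mathbb P_N$ for their empirical measure. Partition $K$ into dyadic cubes of side $h\asymp m^{-1/(2s+d)}$. On each cube, let $\widehat w$ be the least-squares fit to the $\sigma_i$ by a polynomial of degree $\lceil s\rceil-1$. Only the fitted values at the observations are needed. Define
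\[
 \widetilde T=\max_{f\in\cH}\mathbb P_N(f\widehat w).
\]
Given the $Z_i$, the fit is an orthogonal projection of rank at most $Ch^{-d}$. Its range contains a function within $Ch^s$ of $w$. Hence
\[
 E\,\mathbb P_N(\widehat w-w)^2\le C(h^{2s}+h^{-d}/m)\le Ch^{2s}.
\]
For dyadic $t$, let $f_t$ equal $f(z_I)$ on each cube $I$ of side $t$. The normal equations give $\mathbb P_N(f_h\widehat w)=\mathbb P_N(f_h\sigma)$, so
\[
 \mathbb P_N\{f(\widehat w-w)\}=\mathbb P_N\{f_h(\sigma-w)\}+\mathbb P_N\{(f-f_h)(\widehat w-w)\}.
\]
The expected supremum of the last term over $\cH$, in absolute value, is at most $Ch^{p+s}$. For the first term, write $f_h=f_1+\sum_{h\le t<1}(f_t-f_{2t})$. Each summand is constant on cubes of side $t$ and bounded by $Ct^p$. In addition,
\[
 \sum_{t_I=t}E|\mathbb P_N\{(\sigma-w)1_I\}|\le C\sum_{t_I=t}\{H(I)/m\}^{1/2}\le Ct^{-d/2}m^{-1/2}.
\]
Since $p\le d/2$, we conclude that
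\[
 E\sup_{f\in\cH}|\mathbb P_N\{f(\widehat w-w)\}|\le Ch^{p+s}+Cm^{-1/2}\sum_{h\le t\le1}t^{p-d/2}\le Cm^{-\frac{s+p}{2s+d}}\log m.
\]
Finally, apply \eqref{eq:oracle} to $\mathbb P_N$, with Proposition~\ref{pr:entropy} at smoothness $\min(s,2)$ and (F3). The remaining error is at most $C\{n^{-1/2}+n^{-1/\kappa}\log^2n\}$. Either $1/\kappa=\gamma$, or $1/\kappa>(s+p)/(2s+d)$. For $s\le2$ this is clear from the definition of $\kappa$, and for $s>2$ it follows from the values of $\kappa$ noted in Appendix~\ref{app:upper}. This proves the upper bound.

\subsection{Lower bound}
Appendix~\ref{app:lower} supplies the term $(n\log n)^{-\gamma}$ and the statement for $p>1$. Lemma~\ref{lem:twopoint} covers bounded $m$. By symmetry, assume $n_1=m$.

Choose $k\asymp h^{-d}$ disjoint pairs $(x_j,y_j)$ of adjacent points in a grid of mesh $h\asymp m^{-1/(2s+d)}$. Let $F_0$ be uniform on these $2k$ points. Let $\phi$ be a smooth function supported in the ball of radius $1/3$, with $\phi(0)=1$. For $t\in[-1,1]^k$, put
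\[
 r_t(x)=1+\delta\sum_{j=1}^kt_j\Big\{\phi\Big(\frac{x-x_j}h\Big)-\phi\Big(\frac{x-y_j}h\Big)\Big\},\qquad\delta=c_1h^s.
\]
For small $c_1$, the pair $(F_0,r_tF_0)$ is in $\cP_s$ and $m\delta^2\le k$. Distinct grid points are at distance at least $h$, and the excess mass can be moved within each pair. Thus
\[
 T_p(F_0,r_tF_0)=\frac{\delta h^p}{2k}\sum_j|t_j|.
\]
Draw the $t_j$ independently from one of the two laws in (F5), with $L\asymp\log m$. The source sample and the numbers $N_j$ of target observations in each pair have laws that do not depend on $t$. Given $N_j$ and $t_j$, the observations in pair $j$ are independent signs with mean $\delta t_j$.

Expand their density relative to uniform signs in the orthonormal basis of products of signs. The two mixture densities have the same coefficients up to degree $L$, so their squared $L^2$ distance is at most $4\sum_{l>L}\binom{N_j}l\delta^{2l}$. Since $E\binom{N_j}l\le(m/k)^l/l!$, the total variation between the two full mixtures is at most
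\[
 k\Big(\sum_{l>L}\frac1{l!}\Big)^{1/2}\longrightarrow0.
\]
The two prior means of $k^{-1}\sum_j|t_j|$ differ by at least $c/L$, and its standard deviation is at most $k^{-1/2}=o(1/L)$. An estimator with risk $o(\delta h^p/L)$ would therefore distinguish the mixtures. This proves $\cR_p(\cP_s)\ge ch^{s+p}/\log m$.\qed

\section{Equivalence for the entropic cost}\label{app:entropic}
\paragraph{Upper bound.} The model is symmetric in the two groups, so assume $n_0\ge n_1$. Fit $\widehat\beta$ from the target sample and half of the source sample. Let $F_1'$ be the probability measure proportional to $\exp(\widehat\beta^\top q)F_0$. Then $dF_1'/dF_1=e^u/F_1(e^u)$, and Lemma~\ref{lem:tilt} gives $E\,\TV(F_1',F_1)\le Cm^{-1/2}$. By (F1), replacing $F_1$ with $F_1'$ changes the cost by at most $Cm^{-1/2}$ in expectation.

Given $\widehat\beta$, rejection sampling turns source observations into observations from $F_1'$, with acceptance probability at least $c$. For large $A$, the unused source observations therefore supply $\lceil n/A\rceil$ independent observations from each of $F_0$ and $F_1'$, except with probability $Ce^{-cn}$. Apply a nearly minimax unrestricted estimator to them.

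\paragraph{Lower bound.} Let $\mu,\nu$ be arbitrary laws on $K$. In the coordinates of Appendix~\ref{app:lower}, let $\mu'$ and $\nu'$ be their images under $x\mapsto a_1+A^{-1/2}x$ and $y\mapsto a_2+A^{-1/2}y$. For large $A$, Lemma~\ref{lem:relay} applies to $(\mu',\nu')$. Expanding the square gives
\[
 \Psi_{2,\varepsilon}(\mu',\nu')=A^{-1}\Psi_{2,A\varepsilon}(\mu,\nu)+|a_1-a_2|^2+2A^{-1/2}(a_1-a_2)\cdot\Big(\int x\,d\mu-\int y\,d\nu\Big).
\]
The measure $G$ of that lemma is the average, under $\mu'\otimes\nu'$, of the measures built from pairs $(\delta_x,\delta_y)$. Each of these has $G(1)=G(r)\asymp1$, uniformly in large $A$. The rejection scheme in Lemma~\ref{lem:embedding} therefore simulates both samples from $(G/z,rG/z)$ using $\lceil An\rceil$ pairs from $\mu\otimes\nu$, with failure probability at most $e^{-cn}$.

The quantities $z$, $L_\varepsilon$ and the last term above are Lipschitz functions of finitely many bounded means. They can be estimated with error $Cn^{-1/2}$. Combining these estimates with an estimator for the DRM gives
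\[
 \cR^{\rm NP}_{A\varepsilon}(\lceil An\rceil)\le C\{\cR_{2,\varepsilon}(\cP_{\rm DRM})+n^{-1/2}+e^{-c/\varepsilon}\}.
\]
Lemma~\ref{lem:twopoint} absorbs $n^{-1/2}$ and supplies the term $m^{-1/2}$.

\paragraph{The rate.} For $d\ge5$ and $0<\varepsilon\le1$, \citet[Theorem~1.1]{leung2026} show that $\cR^{\rm NP}_\varepsilon(N)$ equals $\min\{N^{-2/d},N^{-1/2}\varepsilon^{1-d/4}\}$ up to powers of $\log N$. This gives the upper bound in \eqref{eq:entropic}. If $\varepsilon\le c_1/\log n$ with $c_1$ small, then $A\varepsilon\le1$ and $e^{-c/\varepsilon}\le n^{-1/2}$, so it also gives the lower bound. For larger $\varepsilon$, expression \eqref{eq:entropic} is within a power of $\log n$ of $m^{-1/2}$, and Lemma~\ref{lem:twopoint} suffices. The case $\varepsilon=0$ is Theorem~\ref{th:main}.\qed

\end{document}
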